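\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,bm,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Towards Convergent AP-Loss Optimization for Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Average-Precision loss (AP-loss) of Chen et al.\ is optimized by an error-driven update, which is known to converge in finitely many steps for linear models on linearly separable data. This paper removes both conditions. We allow any smooth model whose linearization at each weight vector separates the data with a uniform margin, and we determine which step functions make the update converge on all such problems. They are exactly the exponentials. With an exponential step function, a perfect ranking is reached from every initialization, in a number of steps logarithmic in the number of negatives. With any other step function, including the two used by Chen et al., training can run forever on four boxes, however small the learning rate. For the unmodified algorithm, we prove convergence on models that stay close to linear. In the linear case this lowers the step bound from $M^4R^2/\gamma^2$ to $\frac{(P^2+P+1)^2}{4P(P+1)}R^2/\gamma^2$, where $M$ counts all boxes, $P$ counts only the positives, and $\gamma/R$ is the normalized margin. The new constant is optimal for every $P$.
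\end{abstract}

\section{Introduction}

A one-stage detector scores a very large number of boxes, almost all of which are background. Chen et al.~\cite{chen19} handle this imbalance by training the detector to rank the boxes under the AP-loss. Since this loss has no useful gradient, they backpropagate the pairwise ranking errors themselves. Their main theorem states that this error-driven algorithm stops after finitely many steps when the model is linear and the data is linearly separable. The constants in their proof give at most $M^4R^2/\gamma^2$ steps, where $M$ is the number of boxes in a sample, $R$ bounds the feature differences and $\gamma$ is the margin. Detectors, however, are not linear, and $M$ is typically $10^5$ to $10^6$ per image~\cite{chen20}.

Three approaches to a stronger theorem suggest themselves, and each meets an obstacle. \textit{First}, the perceptron argument~\cite{novikoff} needs one fixed separating direction, and scores that are linear or homogeneous in the weights. \textit{Second}, analyses of neural networks~\cite{ji,frei} use the separability of the linearized model, but they rely on a loss whose gradient is the update. The error-driven update has no such loss~\cite{chen19}. \textit{Third}, one may run gradient descent on a smoothed AP-loss, but this can fail even in the linear separable case~\cite{chen19}.

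In this paper we show that the second obstacle is real, and that the choice of step function inside the update decides whether it can be overcome. With an exponential step function, the update descends a potential. With any other, there is a closed loop of imperfect rankings along which every movement is positively correlated with the update signal, and a nonlinear model can be trapped near this loop. Our contributions are the following.
\begin{itemize}
\item We prove finite-step convergence for smooth nonlinear models when the step function is exponential. The data need not be linearly separable, and the weights need not stay near their initial values (Proposition~\ref{p:conv}).
\item We prove that no other step function has this guarantee, and that the original algorithm does not have it either (Proposition~\ref{p:nec}).
\item We extend the convergence theorem of the original algorithm to nearly linear models, remove its dependence on the number of negatives, and find the best constant in the linear case (Propositions~\ref{p:orig} and~\ref{p:sharp}).
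\end{itemize}

\section{Related Work}

{\bf\noindent AP as a training objective:}
The journal version~\cite{chen20} of~\cite{chen19} keeps the same convergence theorem. Both also bound the accumulated loss of a modified update on inseparable data, under a convexity assumption. The update has been extended to other ranking losses~\cite{oksuz} and re-examined as a weighted pairwise loss~\cite{xu}. We know of no finite-step guarantee for it on nonlinear models. Another line of work differentiates a smoothed AP~\cite{brown,ramzi,psomas}. Closest to us, Ramzi et al.~\cite{ramzi} keep the exact rank among positives and use an upper bound of the step function on negatives. We make the same two choices, but use the resulting terms as update signals and do not differentiate them. Our potential is a rank-weighted form of the $N$-pair softmax loss~\cite{sohn}. Freezing the current ranks to obtain an upper bound is in the spirit of LambdaLoss~\cite{wang}.

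\smallskip
{\bf\noindent Perceptron bounds:}
For linear rankers, Chaudhuri and Tewari~\cite{chaudhuri} bound the accumulated AP-loss of a listwise perceptron by a quantity linear in the list length. They remove this dependence with a second, non-listwise algorithm. An accumulated loss of order $1/\gamma^2$ is therefore already known to be attainable. For the batch perceptron on $n$ points, Tyurin~\cite{tyurin} recalls the bound $nR^2/\gamma^2$ and proves a lower bound $\Omega(n)$. Our upper bound for the original AP update combines the argument of Novikoff~\cite{novikoff} with the usual proof of the Kantorovich inequality. Most of the work there lies in the matching construction.

\smallskip
{\bf\noindent Convergence for nonlinear models:}
Brutzkus et al.~\cite{brutzkus} extend the perceptron argument to two-layer leaky ReLU networks on linearly separable data. Frei and Gu~\cite{frei} show in general how a margin for the linearized model bounds the gradient norm from below and yields convergence; see also~\cite{ji}. We use this idea once the potential has been found. Our applications also use lazy training~\cite{chizat} and approximate conservation laws~\cite{du}. The loop in our counterexample is modeled on Carath\'eodory's argument~\cite{cara} for differential forms without an integrating factor. We build it directly, because our form may be discontinuous.

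\section{Method}

We first write the algorithm of~\cite{chen19} with a general step function. We then state the results, whose proofs are in the appendices.

\subsection{Ranking Task and AP-Loss}

The training set has $D$ samples. A sample consists of a nonempty set $\cP$ of at most $P$ positive boxes and a nonempty set $\cN$ of at most $N$ negative boxes. A model with weights $\bt$ gives box $i$ the score $s_i(\bt)$. Put
\begin{equation}
x_{ij}=s_j-s_i,\qquad \bz_{ij}(\bt)=-\nabla x_{ij}(\bt).
\end{equation}
A \textit{pair} always means $(i,j)\in\cP\times\cN$ within one sample. It is \textit{misranked} if $x_{ij}\ge0$. The weights are \textit{perfect} if no pair is misranked. For a linear model $s_i=\ip{\bm f_i}{\bt}$, we have $\bz_{ij}=\bm f_i-\bm f_j$.

A \textit{step function} is any nondecreasing $h:\mathbb R\to[0,\infty)$ with $h(0)>0$ and $h(-\infty)=0$. It is \textit{exponential} if $h(x)=ce^{x/\delta}$ for some $c,\delta>0$. The primary terms of a sample are
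\begin{equation}\label{eq:L}
L_{ij}=\frac{h(x_{ij})}{q_i+n_i},\qquad n_i=\sum_{j\in\cN}h(x_{ij}),
\end{equation}
where $q_i\in\{1,\dots,|\cP|\}$ is the position of $i$ when the positives are sorted by decreasing score, with ties broken arbitrarily.

\subsection{Optimization Algorithm}

The error and the update direction of a sample are
\begin{equation}
\ell=\frac1{|\cP|}\sum_{i\in\cP,j\in\cN}L_{ij}\in[0,1],\qquad
\bV=\frac1{|\cP|}\sum_{i\in\cP,j\in\cN}L_{ij}\bz_{ij}.
\end{equation}
We write $\bar\ell$ and $\bar\bV$ for their averages over the samples. The \textit{$h$-update} with learning rate $\eta>0$ is
\begin{equation}
\bt^{(t+1)}=\bt^{(t)}+\eta\bV(\bt^{(t)}).
\end{equation}
The sample may be any one that has a misranked pair (\textit{error selection}), or it may be drawn uniformly and independently (\textit{uniform selection}). Alternatively, $\bV$ may be replaced by $\bar\bV$ (\textit{full batch}). Let $T$ be the first $t$ at which $\bt^{(t)}$ is perfect. For $D=1$ the three schemes agree up to time $T$. We put $B_0=\max\{0,\max_{(i,j)}x_{ij}(\bt^{(0)})\}$.

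Chen et al.\ use the Heaviside function $H(x)=\mathbf 1_{x\ge0}$, for which $\ell$ is the AP-loss, and the piecewise step function $H_\delta(x)=\min\{1,\max\{0,\frac12+\frac{x}{2\delta}\}\}$. They take $q_i=1+\sum_{k\in\cP\setminus\{i\}}h(x_{ik})$. They may also \textit{interpolate}, that is, rescale each row $(L_{ij})_j$ so that its sum becomes the smallest row sum among $i$ and the positives ranked below $i$. We call an update \textit{original} if $h\in\{H,H_\delta\}$, with either definition of $q_i$, and with or without interpolation.

\subsection{Analyses}

{\bf\noindent Convergence:}
Our main result replaces linearity by smoothness, and linear separability by separability of the linearized model.

\begin{proposition}\label{p:conv}
Let $h(x)=ce^{x/\delta}$, and assume that for some $R,\gamma>0$ and $\beta\ge0$:

\noindent(1) for every pair, $\bz_{ij}$ is $\beta$-Lipschitz and $\|\bz_{ij}\|\le R$;

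\noindent(2) for every $\bt$ there is a unit vector $\bu(\bt)$ with $\ip{\bu(\bt)}{\bz_{ij}(\bt)}\ge\gamma$ for all pairs.

\noindent Put $S=2R^2/\delta+\beta$. Run the $h$-update with full batch and $\eta\le1/S$, or with uniform selection and $\eta\le\gamma^2/(SR^2)$. Then, from every initialization,
\begin{equation}\label{eq:main}
\E\,T\le\frac{4D^2P^2}{\eta\gamma^2}\Big(B_0+\delta\ln(1+cN)+2\delta(1+1/c)\Big).
\end{equation}
\end{proposition}

Appendix A1 gives the proof. A linear model on linearly separable data is the special case in which $\beta=0$. For one sample, $c=1$, $B_0=0$ and $\eta=1/S$, the bound is $O(P^2(R^2+\beta\delta)\gamma^{-2}\log(1+N))$.

\smallskip
{\bf\noindent Necessity:}
Proposition~\ref{p:conv} changes the step function of the original algorithm. Some such change is unavoidable, and no other step function will do.

\begin{proposition}\label{p:nec}
Consider the $h$-update for a step function that is not exponential, or any original update. There are a training set of one sample, with two positives and two negatives, and a $C^\infty$ model with two weights, such that:

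\noindent(1) both conditions of Proposition~\ref{p:conv} hold, with $\bu$ independent of $\bt$, and perfect weights exist;

\noindent(2) for some $\eta_0>0$ and all initial weights in a nonempty open set, $T=\infty$ for every sequence of learning rates in $(0,\eta_0]$.
\end{proposition}

Appendix A2 gives the proof, which assumes no continuity of $h$. The two propositions together give a characterization. \textit{The $h$-update converges on every problem that satisfies the conditions of Proposition~\ref{p:conv}, from every initialization and for all sufficiently small learning rates, if and only if $h$ is exponential.}

\smallskip
{\bf\noindent The original algorithm:}
By Proposition~\ref{p:nec}, the original updates need a further assumption. A one-sided bound on the departure from linearity suffices. Define
\begin{equation}
C_P=\frac{(P^2+P+1)^2}{4P(P+1)}.
\end{equation}

\begin{proposition}\label{p:orig}
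Run an original update with error selection and any $\eta>0$. Let $\bu$ be a unit vector, $R>0$, $B\ge0$, $0\le\varepsilon<\gamma$ and $\Lambda=(R^2+2B/\eta)/(\gamma-\varepsilon)^2$. Assume that whenever $\|\bt-\bt^{(0)}\|\le\eta\gamma\Lambda$ and $L_{ij}(\bt)>0$:

\noindent(1) $\|\bz_{ij}(\bt)\|\le R$ and $\ip{\bu}{\bz_{ij}(\bt)}\ge\gamma$;

\noindent(2) $\ip{\bz_{ij}(\bt)}{\bt-\bt^{(0)}}\le B+\varepsilon\|\bt-\bt^{(0)}\|$.

\noindent Then the errors of the selected samples satisfy $\sum_{t<T}\ell_t\le\Lambda$, and $T\le P(2P+1)\Lambda$. If $h=H$ and $B=0$, then
\begin{equation}\label{eq:sharp}
T\le C_P\,\frac{R^2}{(\gamma-\varepsilon)^2}.
\end{equation}
\end{proposition}

For a linear model, the left side of condition (2) is $x_{ij}(\bt^{(0)})-x_{ij}(\bt)$. The condition then holds with $\varepsilon=0$, and with $B=B_0$ for $H$ or $B=B_0+\delta$ for $H_\delta$. In the setting of~\cite{chen19}, where $h=H$ and $\bt^{(0)}=\bm0$, the factor $M^4$ is thus replaced by $C_P\sim P^2/4$. No smaller factor depending only on $P$ is possible.

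\begin{proposition}\label{p:sharp}
For every $P\ge1$ and $C<C_P$ there is a linear problem with one sample and $P$ positives, with $\|\bz_{ij}\|\le R$ and margin $\gamma>0$, on which the $H$-update started at $\bm0$ has $T>CR^2/\gamma^2$.
\end{proposition}

Both statements are proved in Appendix A3.

\subsection{Details of Training Algorithm}

The exponential update needs no table of pairs. With $Z=\sum_{j\in\cN}e^{s_j/\delta}$ we have $n_i=cZe^{-s_i/\delta}$, and the score gradients passed to backpropagation are
\begin{equation}
g_i=-\frac1{|\cP|}\,\frac{n_i}{q_i+n_i}\quad(i\in\cP),\qquad
g_j=\ell\,\frac{e^{s_j/\delta}}{Z}\quad(j\in\cN).
\end{equation}
They cost $O(N+P\log P)$ operations per sample. For $c=1$ we have $h\ge H$, so $\ell$ is an upper bound on the AP-loss.

\section{Applications}

\subsection{Nonlinear Models}

We verify the conditions for concrete models in which all weights are trained. The proofs are in Appendix A4.

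\begin{corollary}\label{c:exp}
The exponential update with full batch has $T<\infty$ for all sufficiently small $\eta$ in each of the following cases.

\noindent(a) The model is $s=\ip{\bm w}{\bm f}+g(\bm f;\bt')$, where $g$ is any network that is $C^2$ in $\bt'$. The data is linearly separable and the initialization is arbitrary.

\noindent(b) The model is the quadratic network $s=\|U\bm f\|^2-\|W\bm f\|^2$, where $U,W\in\mathbb R^{k\times p}$ have rank $p$ at initialization. Some quadratic form in $\bm f$ ranks all pairs correctly.
\end{corollary}

Case (b) includes the XOR data, which is not linearly separable, and it allows an arbitrarily small initialization. The next result concerns the unmodified algorithm in the lazy regime.

\begin{corollary}\label{c:lazy}
Let the model be $C^1$ near $\bt^{(0)}$, with all scores equal at $\bt^{(0)}$. Suppose that the vectors $\bz_{ij}(\bt^{(0)})$ have norm at most $R$, and inner product at least $\gamma>0$ with one unit vector. Then the $H$-update with error selection has $T\le C_PR^2/\gamma^2$ for all sufficiently small $\eta$.
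\end{corollary}

This covers ReLU networks of any depth whose last layer starts at zero, provided that no hidden preactivation starts at zero. If the initial score gradients of the boxes are linearly independent, a positive margin exists for every labeling.

\subsection{Comparison of Guarantees}

Table~\ref{t:cmp} compares our results with the earlier theorem.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
Result & Step function & Problem & Steps\\
\hline\hline
\cite{chen19,chen20} & $H$ & linear, separable & $M^4R^2/\gamma^2$\\
Propositions~\ref{p:orig}, \ref{p:sharp} & $H$ & linear, separable & $C_PR^2/\gamma^2$, optimal constant\\
Proposition~\ref{p:orig} & $H$, $H_\delta$ & nearly linear & $P(2P+1)(R^2+2B/\eta)/(\gamma-\varepsilon)^2$\\
Proposition~\ref{p:nec} & not exponential & smooth, linearization separable & can be infinite\\
Proposition~\ref{p:conv} & $e^{x/\delta}$ & smooth, linearization separable & $O(P^2(R^2+\beta\delta)\gamma^{-2}\log(1+N))$\\
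\hline
\end{tabular}
\caption{Step bounds for one sample. Linear models start at $\bm 0$, and the last row has $B_0=0$.}
\label{t:cmp}
\end{table}

\section{Conclusion}

Error-driven AP-loss optimization converges on all smooth problems with a uniformly separable linearization exactly when its step function is exponential. The original algorithm converges on nearly linear models, and its worst case on linear models is governed by the constant $C_P$. These results are theoretical. The model in Proposition~\ref{p:nec} is built for the proof, and we do not claim that standard detectors fail in this way. We have not analyzed momentum or weight decay, or measured detection accuracy.

\begin{thebibliography}{99}\small
\bibitem{brown} A. Brown, W. Xie, V. Kalogeiton, and A. Zisserman. Smooth-AP: Smoothing the path towards large-scale image retrieval. In \textit{ECCV}, 2020.
\bibitem{brutzkus} A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. In \textit{ICLR}, 2018.
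\bibitem{cara} C. Carath\'eodory. Untersuchungen \"uber die Grundlagen der Thermodynamik. \textit{Math. Ann.}, 67, 1909.
\bibitem{chaudhuri} S. Chaudhuri and A. Tewari. Perceptron-like algorithms for online learning to rank. arXiv:1508.00842, 2015.
\bibitem{chen19} K. Chen, J. Li, W. Lin, J. See, J. Wang, L. Duan, Z. Chen, C. He, and J. Zou. Towards accurate one-stage object detection with AP-loss. In \textit{CVPR}, 2019. arXiv:1904.06373.
\bibitem{chen20} K. Chen, W. Lin, J. Li, J. See, J. Wang, and J. Zou. AP-loss for accurate one-stage object detection. \textit{IEEE TPAMI}, 2021. arXiv:2008.07294.
\bibitem{chizat} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In \textit{NeurIPS}, 2019.
\bibitem{du} S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \textit{NeurIPS}, 2018.
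\bibitem{frei} S. Frei and Q. Gu. Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent. In \textit{NeurIPS}, 2021.
\bibitem{ji} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In \textit{ICLR}, 2020.
\bibitem{novikoff} A. Novikoff. On convergence proofs on perceptrons. In \textit{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{oksuz} K. Oksuz, B. C. Cam, E. Akbas, and S. Kalkan. Rank \& Sort loss for object detection and instance segmentation. In \textit{ICCV}, 2021.
\bibitem{psomas} B. Psomas, M. Mahdi, M. Thomas, D. P. Paudel, G. Tolias, and G. Kordopatis-Zilos. Global average precision for representation learning. arXiv:2610.09863, 2026.
\bibitem{ramzi} E. Ramzi, N. Thome, C. Rambour, N. Audebert, and X. Bitot. Robust and decomposable average precision for image retrieval. In \textit{NeurIPS}, 2021.
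\bibitem{sohn} K. Sohn. Improved deep metric learning with multi-class $N$-pair loss objective. In \textit{NeurIPS}, 2016.
\bibitem{tyurin} A. Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424, 2024.
\bibitem{wang} X. Wang, C. Li, N. Golbandi, M. Bendersky, and M. Najork. The LambdaLoss framework for ranking metric optimization. In \textit{CIKM}, 2018.
\bibitem{xu} D. Xu, J. Deng, and W. Li. Revisiting AP loss for dense object detection: Adaptive ranking pair selection. In \textit{CVPR}, 2022.
\end{thebibliography}

\section*{A1. Convergence}

We prove Proposition~\ref{p:conv}. Here $i$ runs over the positives of all samples, and $j$ over the negatives in the sample of $i$. Let $\omega_i=1/(D|\cP|)$, where $\cP$ is the positive set containing $i$, and let $G=DP$. Then $\sum_i\omega_i=1$ and $\omega_i\ge1/G$. Define the potential
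\begin{equation}
\Phi(\bt)=\delta\sum_i\omega_i\phi_i,\qquad \phi_i=\ln(1+n_i/q_i)>0.
\end{equation}
Initially $n_i\le cNe^{B_0/\delta}$, so
\begin{equation}\label{eq:phi0}
\Phi(\bt^{(0)})\le B_0+\delta\ln(1+cN).
\end{equation}
A positive in a misranked pair has $n_i\ge c$. At weights that are not perfect, therefore,
\begin{equation}\label{eq:lmin}
\bar\ell\ge\ell_*:=\frac{c}{G(P+c)}.
\end{equation}

\subsection*{A1.1. Descent of the Potential}

\begin{lemma}\label{l:descent}
If $R\|\bD\|\le\delta$, then $\Phi(\bt+\bD)\le\Phi(\bt)-\ip{\bar\bV(\bt)}{\bD}+\frac S2\bar\ell(\bt)\|\bD\|^2$.
\end{lemma}

\begin{proof}
For $q<q'$ and $n\le n'$,
\[
(q+n')(q'+n)-(q+n)(q'+n')=(q'-q)(n'-n)\ge0.
\]
Within a sample, $n_i$ is nondecreasing in $q_i$. By exchanging inversions, the true ranks thus minimize $\sum_{i\in\cP}\ln(1+n_i/q_i)$ over all assignments of $1,\dots,|\cP|$ to the positives. So we can bound $\Phi(\bt+\bD)$ from above by keeping the ranks of $\bt$. With $\xi_{ij}=x_{ij}(\bt+\bD)-x_{ij}(\bt)$, this gives
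\[
\Phi(\bt+\bD)-\Phi(\bt)\le\delta\sum_i\omega_i\ln\Big(1+\sum_jL_{ij}(e^{\xi_{ij}/\delta}-1)\Big)
\le\sum_{i,j}\omega_iL_{ij}\Big(\xi_{ij}+\frac{\xi_{ij}^2}{\delta}\Big).
\]
The last step uses $\ln(1+y)\le y$, the bound $|\xi_{ij}|\le R\|\bD\|\le\delta$, and $e^y-1\le y+y^2$ for $|y|\le1$. Now insert $\xi_{ij}\le-\ip{\bz_{ij}}{\bD}+\frac\beta2\|\bD\|^2$ and $\xi_{ij}^2\le R^2\|\bD\|^2$.
\end{proof}

Since $\gamma\le R$, both schemes have $\eta\le1/S$. Every step then has $R\|\bD\|\le\eta R^2\le\delta$, so the lemma applies. Condition (2) gives $\|\bar\bV\|\ge\ip{\bu(\bt)}{\bar\bV}\ge\gamma\bar\ell$. For full batch, using $\bar\ell\le1$,
\begin{equation}\label{eq:full}
\Phi(\bt^{(t+1)})\le\Phi(\bt^{(t)})-\tfrac\eta2\|\bar\bV\|^2.
\end{equation}
For uniform selection, $\E\bV=\bar\bV$ and $\E\|\bV\|^2\le R^2\E\ell^2\le R^2\bar\ell$. The expected change of $\Phi$ is then at most $-\eta\gamma^2\bar\ell^2+\frac12S\eta^2R^2\bar\ell^2$. In both cases
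\begin{equation}\label{eq:drift}
\E[\Phi(\bt^{(t+1)})\mid\bt^{(t)}]\le\Phi(\bt^{(t)})-\tfrac12\eta\gamma^2\bar\ell(\bt^{(t)})^2.
\end{equation}

\subsection*{A1.2. Number of Steps}

Write $\varphi=\Phi/\delta$. Since $\phi_i\le G\varphi$ and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
\[
\bar\ell=\sum_i\omega_i(1-e^{-\phi_i})\ge\frac{\varphi}{1+G\varphi}.
\]
Define the nonnegative, increasing, concave function
\[
\Psi(\varphi)=\int_0^\varphi\min\{G+1/y,\,1/\ell_*\}^2\,dy.
\]
The preceding inequality and \eqref{eq:lmin} show that $\Psi'(\varphi)\ge1/\bar\ell^2$ at all times $t<T$. By concavity and \eqref{eq:drift}, each such step lowers $\Psi(\varphi)$ by at least $\eta\gamma^2/(2\delta)$ in conditional expectation. Summing up to time $\min\{T,t\}$ and letting $t\to\infty$ yields
\[
\E\,T\le\frac{2\delta}{\eta\gamma^2}\Psi\big(\Phi(\bt^{(0)})/\delta\big).
\]
The integrand of $\Psi$ is at most $2G^2+2\min\{1/y,1/\ell_*\}^2$. Hence
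\[
\Psi(\varphi)\le2G^2\varphi+4/\ell_*\le2G^2\big(\varphi+2(1+1/c)\big).
\]
With \eqref{eq:phi0}, this proves \eqref{eq:main}. \qed

\section*{A2. Failure of All Other Step Functions}

We prove Proposition~\ref{p:nec}. Let $\cP=\{1,2\}$ and $\cN=\{3,4\}$. Each update in question has the form $L_{ij}=w_i(\bm s)h(x_{ij})$ with $w_i\ge0$, where $\bm s\in\mathbb R^4$ is the score vector. Put
\[
\bm v(\bm s)=\tfrac12\sum_{i\in\cP,j\in\cN}L_{ij}(\bm e_i-\bm e_j).
\]
Then $\bV=(\partial\bm s/\partial\bt)^\top\bm v$ and $\|\bm v\|_1=2\ell\le2$. If the pairwise differences along a curve $\bG$ in score space have velocities $\dot x_{ij}$, then for any $\bm s$,
\begin{equation}\label{eq:work}
\ip{\bm v(\bm s)}{\dot\bG}=-\tfrac12\sum_{i\in\cP}w_i(\bm s)\sum_{j\in\cN}h(x_{ij}(\bm s))\,\dot x_{ij}.
\end{equation}
We construct a closed curve near which this quantity is positive, and then build the model around it.

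\subsection*{A2.1. Preliminary}

Let $Q(x)=\int_0^xh$. This function is convex and nondecreasing, and it maps $(0,\infty)$ bijectively onto itself. For $\alpha>0$ and $r\in\mathbb R$, let $A(\alpha,r)$ be the solution $a$ of
\begin{equation}\label{eq:level}
Q(a+r)+Q(a-r)=2Q(\alpha).
\end{equation}
The left side is continuous in $a$. It is below $2Q(\alpha)$ for $a<\alpha-|r|$, strictly increasing for $a\ge\alpha-|r|$, and at least $2Q(\alpha)$ at $a=\alpha$. So $A$ is well defined, satisfies $A+|r|\ge\alpha$, and is continuous and strictly increasing in $\alpha$. It is also $1$-Lipschitz in $r$. Indeed, if $r$ changes by $\pm d$ with $d\ge0$, then raising $a$ by $d$ lowers neither argument in \eqref{eq:level}, and lowering $a$ by $d$ raises neither. For $\ba\in(0,\infty)^2$ define the score vector
\[
\bm C(\ba,r)=\big(-A(\alpha_1,r),\,-A(\alpha_2,r),\,r,\,-r\big).
\]

\begin{lemma}\label{l:two}
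There are $\ba$ and $r_0>0$ such that $w_1,w_2,n_1,n_2$ are continuous at $\bm C(\ba,0)$ and at $\bm C(\ba,r_0)$, and the values $\bm w^0,\bm w^1$ of $(w_1,w_2)$ at these two points are linearly independent.
\end{lemma}

\begin{proof}
\textit{Original updates.} Let $d=\delta$ for $H_\delta$ and $d=1$ for $H$. On $\{|x|\ge d\}$, the function $Q(x)-\max\{x,0\}$ is constant. For $\ba=(2d,5d)$ and $r_0=3d$, the two points are therefore $d(-2,-5,0,0)$ and $d(-1,-5,3,-3)$. All differences that enter the update exceed $d$ in absolute value, so $w_i$ and $n_i$ are locally constant. We get $\bm w^0=(\frac13,\frac14)$ without interpolation and $\bm w^0=(\frac14,\frac14)$ with it. In both cases $\bm w^1=(\frac12,\frac14)$.

\textit{General $h$.} Call a triple $(x,x',\alpha)$ balanced if $\alpha>0$, $x\ge x'$ and $Q(x)+Q(x')=2Q(\alpha)$. Such a triple has $x>0$. Suppose that
\begin{equation}\label{eq:jensen}
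h(x)+h(x')=2h(\alpha)
\end{equation}
for all balanced triples of continuity points of $h$. Every balanced triple is a limit from the right of such triples. To see this, first move $x'$ slightly up to a continuity point. Then $\alpha$ is a continuous, strictly increasing function of $x$, so only countably many choices of $x$ must be avoided. Hence the right-continuous version $h_+$ of $h$ satisfies \eqref{eq:jensen} for all balanced triples.

It follows that the monotone function $h_+\circ Q^{-1}$ on $(0,\infty)$ preserves midpoints, and so is affine. Thus $h_+=c+bQ$ on $(0,\infty)$ for some constants $b,c$. Any real $x'$ belongs to a balanced triple if $x$ is large, so \eqref{eq:jensen} extends this identity to $\mathbb R$. Then $h_+$ is continuous, $h=h_+$ and $h'=bh$, which gives $h(x)=ce^{bx}$. As $h$ is a step function, $b,c>0$. This contradicts the assumption that $h$ is not exponential.

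So \eqref{eq:jensen} fails for some balanced triple of continuity points, and necessarily $x>x'$. Take $r_0=(x-x')/2$ and $\alpha_1=\alpha$. Let $\alpha_2$ decrease to $\alpha$ through values for which $\alpha_2$ and $A(\alpha_2,r_0)\pm r_0$ are continuity points; only countably many values are excluded. Near both score vectors $q_1=1$ and $q_2=2$, so the continuity claim holds and $w_1/w_2=(2+n_2)/(1+n_1)$. This ratio tends to $(2+n)/(1+n)$, with $n=2h(\alpha)$ at the first point and $n=h(x)+h(x')$ at the second. The two limits differ, so any admissible $\alpha_2$ close to $\alpha$ works.
\end{proof}

\subsection*{A2.2. A Closed Loop}

\begin{lemma}\label{l:loop}
There are $\epsilon,\lambda>0$ and a periodic $C^\infty$ curve $\bG:\mathbb R\to\mathbb R^4$ with the following property. Whenever $\|\bm s-\bG(\tau)\|_\infty\le\epsilon$, the vector $\bm s$ has a misranked pair and
\begin{equation}\label{eq:ascend}
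\ip{\bm v(\bm s)}{\dot\bG(\tau)}\ge\lambda\ell(\bm s).
\end{equation}
\end{lemma}

\begin{proof}
We first build a Lipschitz loop from two segments and two arcs.

\textit{Segments.} By Lemma~\ref{l:two}, choose $\bm k\in\mathbb R^2$ with $\ip{\bm w^0}{\bm k}<0<\ip{\bm w^1}{\bm k}$. For small $\nu>0$, define $\ba'$ by $2Q(\alpha_i')=2Q(\alpha_i)+\nu k_i$. For $r\in\{0,r_0\}$, the left side of \eqref{eq:level} has derivative $n_i>0$ at $a=A(\alpha_i,r)$, where $n_i$ is evaluated at $\bm C(\ba,r)$. Hence
\[
A(\alpha_i',r)-A(\alpha_i,r)=\nu k_i/n_i+o(\nu).
\]
Traverse the segment from $\bm C(\ba,0)$ to $\bm C(\ba',0)$, and the segment from $\bm C(\ba',r_0)$ to $\bm C(\ba,r_0)$, each in unit time. By continuity, \eqref{eq:work} equals
\[
-\tfrac\nu2\ip{\bm w^0}{\bm k}+o(\nu)\qquad\text{and}\qquad\tfrac\nu2\ip{\bm w^1}{\bm k}+o(\nu)
\]
respectively, uniformly over $\bm s$ within distance $\nu$ of the segment. Fix $\nu$ so that both are bounded below by a positive constant. Since $\ell\le1$ and $\bm v$ is bounded, \eqref{eq:ascend} holds on these segments for some $\lambda>0$ and all small $\epsilon$. It continues to hold if their endpoints are moved by at most $4\epsilon$.

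\textit{Arcs.} Let $\tau\in[0,r_0]$. For the first arc put $(\hat\ba,\sigma,r)=(\ba',1,\tau)$, and for the second put $(\hat\ba,\sigma,r)=(\ba,-1,r_0-\tau)$. In both cases let
\[
\bG(\tau)=(-a_1,-a_2,r,-r),\qquad a_i=A(\hat\alpha_i,r+3\sigma\epsilon)-\epsilon\tau/r_0.
\]
Then $\|\bG(\tau)-\bm C(\hat\ba,r)\|_\infty\le4\epsilon$. The two arcs and the slightly moved segments thus form a closed loop.

Fix $i$, and set $X_\pm=A(\hat\alpha_i,r+3\sigma\epsilon)\pm(r+3\sigma\epsilon)$. Since $A$ is $1$-Lipschitz in $r$ and $\dot r=\sigma$, these functions of $\tau$ are Lipschitz and monotone, with $\pm\sigma\dot X_\pm\ge0$. The sum $Q(X_+)+Q(X_-)$ is constant. By the change of variables formula for monotone Lipschitz maps,
\begin{equation}\label{eq:adiabat}
h(X_+)\dot X_++h(X_-)\dot X_-=0\quad\text{for almost every }\tau.
\end{equation}
On the arc, $x_{i3}$ and $x_{i4}$ equal $X_\pm\mp3\sigma\epsilon-\epsilon\tau/r_0$, so their velocities are $\dot X_\pm-\epsilon/r_0$. Let $\tilde x_\pm$ be the same differences at a point $\bm s$ with $\|\bm s-\bG(\tau)\|_\infty\le\epsilon$. They differ from those on the arc by at most $2\epsilon$, so $\pm\sigma(\tilde x_\pm-X_\pm)\le0$. As $h$ is nondecreasing, $h(\tilde x_\pm)\dot X_\pm\le h(X_\pm)\dot X_\pm$. With \eqref{eq:adiabat} we obtain
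\[
\sum_\pm h(\tilde x_\pm)\Big(\dot X_\pm-\frac{\epsilon}{r_0}\Big)\le-\frac{\epsilon}{r_0}\,n_i(\bm s).
\]
By \eqref{eq:work}, inequality \eqref{eq:ascend} holds almost everywhere on the arcs for any $\lambda\le\epsilon/r_0$.

\textit{Misranking and smoothing.} On the arcs, $x_{13}\ge\min\{\alpha_1,\alpha_1'\}-4\epsilon$. The same bound holds on the segments, which join their endpoints. If $6\epsilon<\min\{\alpha_1,\alpha_1'\}$, the pair $(1,3)$ is therefore misranked within distance $\epsilon$ of the loop.

Finally, convolve the periodic loop with a smooth probability density of small support. A point within $\epsilon/2$ of the new curve at $\tau$ is within $\epsilon$ of the old curve at all parameters entering the convolution. Averaging \eqref{eq:ascend} proves the lemma, with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\subsection*{A2.3. The Model}

Let $\mu=\lambda+2\sup_\tau\|\dot\bG(\tau)\|_\infty$ and $b=\epsilon/(2\mu)$. Choose a $C^\infty$ function $\psi$ with $\psi(0)=0$ and $\lambda\le\psi'\le\mu$, such that $\psi'=\mu$ on $(-\infty,-b]$ and $\psi'=\lambda$ on $[b,\infty)$. Define
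\begin{equation}
\bm s(\theta_1,\theta_2)=\bG(\theta_1-\theta_2)+\psi(\theta_2)\,(1,1,0,0).
\end{equation}
Its first and second derivatives are bounded. For $\bu=(1,1)/\sqrt2$, every pair has $\ip{\bu}{\bz_{ij}}=\psi'(\theta_2)/\sqrt2\ge\lambda/\sqrt2$. The weights are perfect once $\theta_2$ is large. This proves part (1).

In the strip $|\theta_2|\le2b$ we have $|\psi(\theta_2)|\le\epsilon$. By Lemma~\ref{l:loop}, no weights in the strip are perfect, and $\lambda\ell\le\ip{\bm v}{\dot\bG}\le\mu\ell$ there. The second coordinate of the update direction is
\[
V_2=\psi'(\theta_2)\,\ell-\ip{\bm v}{\dot\bG(\theta_1-\theta_2)}.
\]
So within the strip, $|V_2|\le\mu$, with $V_2\le0$ if $\theta_2\ge b$ and $V_2\ge0$ if $\theta_2\le-b$. A step with learning rate at most $\eta_0=b/\mu$ changes $\theta_2$ by at most $b$, and hence cannot leave the strip. This proves part (2). \qed

\section*{A3. The Original Algorithm}

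Throughout this appendix, $\kappa=P(P+1)$ and $w=1/\kappa$, so that $C_P=(1+w)^2/(4w)$.

\subsection*{A3.1. Upper Bound}

We prove Proposition~\ref{p:orig}. Put
\[
a_k=\eta\ell_k,\qquad A_t=\sum_{k<t}a_k,\qquad E_t=\sum_{k<t}(2Ba_k+R^2a_k^2),\qquad d_t=\|\bt^{(t)}-\bt^{(0)}\|.
\]
We show by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
\gamma A_t\le d_t\le\varepsilon A_t+\sqrt{E_t},\qquad A_t\le\eta\Lambda,\qquad d_t\le\eta\gamma\Lambda.
\end{equation}
This is clear for $t=0$. If it holds up to $t<T$, then both conditions apply at all iterates so far. Condition (1) gives $d_{t+1}\ge\ip{\bu}{\bt^{(t+1)}-\bt^{(0)}}\ge\gamma A_{t+1}$. The two conditions together give
\begin{align*}
d_{t+1}^2&\le d_t^2+2a_t(B+\varepsilon d_t)+R^2a_t^2\le(d_t+\varepsilon a_t)^2+E_{t+1}-E_t\\
&\le(\varepsilon A_{t+1}+\sqrt{E_t})^2+E_{t+1}-E_t\le(\varepsilon A_{t+1}+\sqrt{E_{t+1}})^2.
\end{align*}
Since $a_k\le\eta$, it follows that
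\[
(\gamma-\varepsilon)^2A_{t+1}^2\le E_{t+1}\le(2B+\eta R^2)A_{t+1}=(\gamma-\varepsilon)^2\eta\Lambda A_{t+1}.
\]
Thus $A_{t+1}\le\eta\Lambda$ and $\sqrt{E_{t+1}}\le(\gamma-\varepsilon)\eta\Lambda$, which completes the induction. In particular, $\sum_{t<T}\ell_t\le\Lambda$.

In a selected sample, the lowest positive belongs to a misranked pair. It has $n_i\ge h(0)$ and $q_i\le P$, and interpolation leaves its row unchanged. Hence $\ell_t\ge1/(P(2P+1))$ for $H_\delta$, and $\ell_t\ge w$ for $H$. This gives $T\le P(2P+1)\Lambda$.

Now let $h=H$ and $B=0$. Put $X=\sum_{t<T}\ell_t$ and $g=(\gamma-\varepsilon)/R$. By \eqref{eq:ind} and the inequality $(1-\ell_t)(\ell_t-w)\ge0$,
\[
g^2X^2\le\sum_{t<T}\ell_t^2\le(1+w)X-wT.
\]
So $wT\le(1+w)X-g^2X^2\le(1+w)^2/(4g^2)$, which is \eqref{eq:sharp}. \qed

\smallskip
\noindent\textit{\textbf{Remark 1.}} The proof in~\cite{chen19} omits the factor $1/|\cP|$ from the update. Up to the learning rate, this amounts to normalizing every sample by $1/P$. The errors for $H$ still lie in $[w,1]$, so \eqref{eq:sharp} holds for that version too.

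\smallskip
\noindent\textit{\textbf{Remark 2.}} On linear separable problems with error selection, the step function $e^{x/\delta}$ also converges for every $\eta>0$. Indeed, $\ell_t\ge w$ still holds, and $-x_{ij}\le\delta\ln(1/L_{ij})$. Jensen's inequality then gives $\ip{\bV}{\bt-\bt^{(0)}}\le\ell\,(B_0+\delta\ln(N/\ell))$. Condition (2) was used only to bound this inner product, so the proof applies with $\varepsilon=0$ and $B=B_0+\delta\ln(N\kappa)$.

\subsection*{A3.2. Lower Bound}

We prove Proposition~\ref{p:sharp}. The learning rate only rescales the iterates, so take $\eta=1$. We design a sequence of updates and then realize it within one sample.

\smallskip
{\bf\noindent The update sequence:}
Fix a small $g>0$, and let
\[
m=\Big\lfloor\tfrac{1+w}{4}(g^{-2}-\kappa-3)\Big\rfloor,\qquad K=1+m(\kappa+1).
\]
Split the indices $0,\dots,K-1$ into consecutive blocks $0,\dots,m$. Block $0$ has one \textit{heavy} index. Every other block has $\kappa$ \textit{light} indices followed by one heavy index. Give heavy indices the mass $a_t=1$ and light indices the mass $a_t=w$. Let $\mu_b$ and $\sigma_b$ be the sums of $a_t$ and of $a_t^2$ over block $b$. Thus $(\mu_0,\sigma_0)=(1,1)$, and $(\mu_b,\sigma_b)=(2,1+w)$ for $b\ge1$. Define
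\[
e_0=g^2,\qquad 1/e_{b+1}=1/e_b-\mu_b^2/\sigma_b.
\]
By the choice of $m$, we have $1/e_b\ge\kappa+2$ for all $b\le m+1$.

Start from $\bm p_0=g\bu$, with $\bu$ a unit vector. Suppose that $\|\bm p_b\|^2=e_b$. For the indices $t$ of block $b$, choose vectors $\bm y_t$ in new orthogonal coordinates with the positive definite Gram matrix $I-e_b\bm1\bm1^\top$. Set
\[
\bz_t=\bm p_b+\bm y_t,\qquad \bm Y_b=\sum_{t\in\text{block }b}a_t\bm y_t,\qquad \bm p_{b+1}=\bm p_b-\frac{\mu_be_{b+1}}{\sigma_b}\bm Y_b.
\]
We have $\|\bm Y_b\|^2=\sigma_b-\mu_b^2e_b=\sigma_be_b/e_{b+1}$, and hence $\|\bm p_{b+1}\|^2=e_{b+1}$. The vectors $\bz_t$ of one block are orthonormal, and $\ip{\bu}{\bz_t}=g$. If $t$ is in block $b$ and $t'$ is in a later block, then
\[
\ip{\bz_t}{\bz_{t'}}=\ip{\bz_t}{\bm p_{b+1}}=e_{b+1}(1-\mu_ba_t/\sigma_b)=:\chi_t.
\]
So $\chi_0=0$. In the other blocks $\chi_t=\pm e_{b+1}\frac{1-w}{1+w}$, with the plus sign for light indices. The sum of $a_t\chi_t$ is therefore zero over a whole block, and nonnegative over an initial part of a block.

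Let $M_{tk}=\ip{\bz_t}{\sum_{l<k}a_l\bz_l}$. The last observation gives $M_{tt}=0$, and $M_{tk}\ge0$ for $k<t$. For $k>t$ with $t$ in block $b$, we have $M_{tk}=a_t+\chi_ty$, where $0\le y\le2(m-b)$ is the mass of the indices below $k$ in later blocks. This is positive if $\chi_t\ge0$. Otherwise $a_t=1$, and $1/e_{b+1}>4(m-b)/(1+w)$ gives $M_{tk}\ge1-\frac{1-w}2>0$.

\smallskip
{\bf\noindent Strict inequalities:}
Choose a positive definite $K\times K$ matrix $F$ such that, for all $t$ and $1\le k<K$,
\[
\sum_{l<k}a_lF_{tl}\ \begin{cases}\ge2K,&k\ne t,\\=-2K,&k=t\text{ heavy},\\=-1/2,&k=t\text{ light}.\end{cases}
\]
Such a matrix exists. The conditions with $k\le t$, taken with equality, determine the entries below the diagonal, and symmetry determines those above it. A large diagonal then ensures positive definiteness and the conditions with $k>t$.

For small $\zeta>0$, append to the $\bz_t$, in new coordinates, vectors with Gram matrix $\zeta F$. Call the results $\tilde\bz_t$, and put $\bm\vartheta_k=\sum_{l<k}a_l\tilde\bz_l$. For $1\le k<K$,
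\begin{equation}\label{eq:strict}
\ip{\tilde\bz_t}{\bm\vartheta_k}\ge2K\zeta\quad(t\ne k),\qquad
\ip{\tilde\bz_k}{\bm\vartheta_k}=\begin{cases}-2K\zeta,&k\text{ heavy},\\-\zeta/2,&k\text{ light}.\end{cases}
\end{equation}

{\bf\noindent The sample:}
Place one positive at $\bm0$ and $P-1$ positives at $\bm o=\zeta\bu/g$. Their mean is $\bar{\bm o}=\frac{P-1}{P}\bm o$. For each light $t$, place one negative at $-\tilde\bz_t$. For each heavy $t$, place negatives at $\bar{\bm o}-\tilde\bz_t$, using $J^2$ copies if $t=0$ and $J$ copies otherwise.

For $1\le k<K$ we have $\zeta\le\ip{\bm o}{\bm\vartheta_k}\le K\zeta$. By \eqref{eq:strict}, the following holds in a neighborhood of $\bm\vartheta_k$ that does not depend on $J$.
\begin{itemize}
\item All negatives with index $t\ne k$ are below all positives.
\item If $k$ is light, its negative is above only the positive at $\bm0$, which has rank $P$ among the positives. Hence $\bV=w\tilde\bz_k$.
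\item If $k$ is heavy, its $J$ negatives are above all positives. Hence $\bV\to\tilde\bz_k$ as $J\to\infty$.
\end{itemize}
At $\bt^{(0)}=\bm0$ all pairs are misranked and the $J^2$ copies dominate, so $\bV\to\tilde\bz_0$. By induction, $\bt^{(k)}\to\bm\vartheta_k$ as $J\to\infty$ for each $k<K$. Thus $T\ge K$ for large $J$.

Every pair has a feature difference of the form $\tilde\bz_t+y\bm o$ with $|y|\le1$. So we may take $R\to1$ and $\gamma=g-\zeta/g\to g$ as $\zeta\to0$. Finally, $Kg^2\to(1+w)(\kappa+1)/4=C_P$ as $g\to0$. Choosing $g$, then $\zeta$, then $J$ gives $T>CR^2/\gamma^2$. \qed

\section*{A4. Proofs for the Applications}

\subsection*{A4.1. Exponential Step Function}

The models of Corollary~\ref{c:exp} need not have bounded derivatives, so we localize the argument of Appendix A1. Given $\gamma>0$, put $\rho=2\Phi(\bt^{(0)})/(\gamma\ell_*)$. Let $R$ and $\beta$ be valid on the closed ball of radius $\rho+1$ about $\bt^{(0)}$, and let $\eta\le\min\{1/S,1/R\}$. Write $\bD_k=\bt^{(k+1)}-\bt^{(k)}$.

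Suppose that $t\le T$ and that $\|\bar\bV\|\ge\gamma\bar\ell$ at $\bt^{(0)},\dots,\bt^{(t-1)}$. We claim that
\begin{equation}\label{eq:length}
t\,\eta\gamma\ell_*\le\sum_{k<t}\|\bD_k\|\le\rho.
\end{equation}
The first inequality follows from \eqref{eq:lmin}. For the second, argue by induction. A step that starts within distance $\rho$ of $\bt^{(0)}$ has length at most $\eta R\le1$, so \eqref{eq:full} applies to it. This gives $\|\bD_k\|\le2(\Phi(\bt^{(k)})-\Phi(\bt^{(k+1)}))/(\gamma\ell_*)$, and the sum telescopes. Hence $T<\infty$ provided that $\|\bar\bV\|\ge\gamma\bar\ell$ holds along the run.

\smallskip
{\bf\noindent Case (a):}
The unit vector that moves $\bm w$ along a separating direction and fixes $\bt'$ satisfies condition (2) of Proposition~\ref{p:conv} everywhere. The required inequality follows.

\smallskip
{\bf\noindent Case (b):}
Choose a symmetric matrix $X$ with $\|X\|_F=1$ and $\bm f_i^\top X\bm f_i-\bm f_j^\top X\bm f_j\ge\gamma_0>0$ for all pairs. Put $Z=\sum_{i,j}\omega_iL_{ij}(\bm f_i\bm f_i^\top-\bm f_j\bm f_j^\top)$. Then $\|Z\|_F\ge\gamma_0\bar\ell$ and $\bar\bV=(2UZ,-2WZ)$. Let $2\sigma>0$ be the initial $p$-th singular value of $UW^\top$, and set $\gamma=\gamma_0\sqrt{8\sigma}$.

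Suppose that the current $p$-th singular value of $UW^\top$ is at least $\sigma$. Write $U=O_1U'$ and $W=O_2W'$, where $O_1,O_2$ have orthonormal columns and $U',W'$ are $p\times p$. For every $\bm y\in\mathbb R^p$,
\[
\|\bm y\|^2=(W'\bm y)^\top(U'W'^\top)^{-1}(U'\bm y)\le\frac{\|U\bm y\|^2+\|W\bm y\|^2}{2\sigma}.
\]
Applying this to the columns of $Z$ gives $\|\bar\bV\|^2\ge8\sigma\|Z\|_F^2\ge\gamma^2\bar\ell^2$.

It remains to keep the singular value at least $\sigma$. Since $Z$ is symmetric, the first-order changes of $UW^\top$ in a step cancel. The remaining change is $\Delta U\,\Delta W^\top$, whose norm is at most $\|\bD_k\|^2/2\le\eta R\|\bD_k\|/2$. By \eqref{eq:length}, the total change is at most $\eta R\rho/2$. If also $\eta\le2\sigma/(R\rho)$, Weyl's inequality and induction show that the singular value stays at least $\sigma$ up to time $T$. \qed

\subsection*{A4.2. Heaviside Step Function}

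We prove Corollary~\ref{c:lazy}. Given $0<\epsilon<\gamma/3$, choose a ball about $\bt^{(0)}$ on which $\|\bz_{ij}(\bt)-\bz_{ij}(\bt^{(0)})\|\le\epsilon$ for all pairs. On this ball, condition (1) of Proposition~\ref{p:orig} holds with $R+\epsilon$ and $\gamma-\epsilon$. Let $\bD=\bt-\bt^{(0)}$. If $L_{ij}(\bt)>0$, then
\[
0\ge-x_{ij}(\bt)=\int_0^1\ip{\bz_{ij}(\bt^{(0)}+\tau\bD)}{\bD}\,d\tau\ge\ip{\bz_{ij}(\bt)}{\bD}-2\epsilon\|\bD\|.
\]
So condition (2) holds with $B=0$ and $\varepsilon=2\epsilon$. The radius required in Proposition~\ref{p:orig} is then proportional to $\eta$, and fits inside the ball when $\eta$ is small. Hence $T\le C_P(R+\epsilon)^2/(\gamma-3\epsilon)^2$. For small $\epsilon$ this is less than $\lfloor C_PR^2/\gamma^2\rfloor+1$. Since $T$ is an integer, the claim follows. \qed

\end{document}
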